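# Contextual Bandits on Nearly Learnable Processes: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Hanneke and Jaillet showed that, in stationary contextual bandits, one learning rule has vanishing average regret on every context process for which this is possible. We ask what one rule can achieve on all the other processes. Let $V(\mathbb X)$ be the smallest long-run average regret, in the worst case over reward mechanisms, attainable with knowledge of the law of the context process $\mathbb X$. For finitely many actions, we construct a rule with regret at most $C\,V(\mathbb X)^{2/3}$ on every process, where $C$ is an absolute constant, and we prove that no rule improves on this order. The sharp exponent becomes $(d+2)/(d+3)$ for Lipschitz rewards on $[0,1]^d$, and $1$ for countably infinite action sets. With full feedback, the sharp order is $V\sqrt{\log(e/V)}$. Lastly, although bandit and full feedback have the same learnable processes, their optimal regrets can differ by a power $2/3$, up to a logarithm, even when the process is known.

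## 1. Introduction

In a contextual bandit, a learner repeatedly sees a context, chooses an action, and observes the reward of that action alone. If the contexts are customers, the learner has two sources of information. It can generalize from other customers, or it can personalize, using earlier visits by the same customer. This paper determines how well these sources can be combined with no assumption on the law of the sequence of customers.

### 1.1. Optimistically universal learning

A rule is *universally consistent* under a context process if its average regret vanishes for every reward mechanism. Following Hanneke [8], it is *optimistically universal* if it is universally consistent under every process for which some rule is. Such rules are known for noiseless supervised learning [2] and for noisy or adversarial responses [5]. The theory has also been extended to concept classes [9].

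Blanchard, Hanneke and Jaillet [3] constructed such rules for stationary contextual bandits. With finitely many actions, the learnable processes form the same class $\mathcal C_2$ as under full feedback. With countably infinite action sets, they form a smaller class $\mathcal C_1$. For non-stationary rewards, the same authors proved that optimistically universal rules generally do not exist [4].

### 1.2. Nearly learnable processes

Learnability is fragile. Take an i.i.d. process and replace every thousandth context by the next term of a fixed sequence of distinct points. The result lies outside $\mathcal C_2$, so the consistency theorems no longer apply. Yet a learner who knows the process can keep its average regret at most $1/1000$. This suggests the following question.

> If some rule has regret at most $\varepsilon$ under a process, what regret can be guaranteed by a rule that does not know the process?

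Optimistic universality is the case $\varepsilon=0$. To our knowledge, the case $\varepsilon>0$ has not been studied for contextual bandits.

### 1.3. Costs of adaptation with partial feedback

The closest quantitative result is the Pareto frontier of Lattimore [13]. Over $n$ rounds with $K$ arms, regret $B$ against a favored arm forces regret of order $nK/B$ against another. Related trade-offs limit adaptation to smoothness [7, 14] and model selection [15]. Favoring an expert under full feedback is much cheaper [10, 12].

Those results concern sublinear rates within specified classes. Here the dependence of the rewards on the context is unrestricted, and the benchmark is the best rule for each individual process. A version of Lattimore's upper bound is one of our subroutines. Our lower bounds borrow from [4] the idea of opposing a safe action to an uncertain one on repeated contexts.

### 1.4. Summary of the present work

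For finite action sets the answer is $\Theta(\varepsilon^{2/3})$, with constants independent of the number of actions. One rule attains this order for all $\varepsilon$, while the lower bound holds even for rules that know $\varepsilon$. Optimistic universality is therefore stable, but no rule is within a constant factor of optimal on all processes. We also find the sharp answer for Lipschitz rewards, for countably infinite action sets, and for full feedback.

### 1.5. Overview of the probabilistic arguments

We measure the failure of $\mathcal C_2$ by numbers $\sigma_n$. Informally, $\sigma_n$ is the fraction of time spent on the first $n$ visits to contexts in vanishingly small sets. On such contexts even an informed learner must solve a new bandit problem, so $V$ bounds every $\sigma_n$.

Knowing the process can still reveal *which* contexts are exceptional. Suppose a fraction $\delta$ of the customers are exceptional, and every customer visits about $K/\delta$ times. An informed learner experiments only on the exceptional customers and loses about $\delta^{3/2}$ per round. An uninformed learner must test everyone or miss the exceptions, and loses about $\delta$ either way.

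### 1.6. Overview of the algorithm

As in [3], we group rounds by the number of earlier visits, and we evaluate strategies on a sparse random sample of contexts. There are two differences.

First, our strategies interpolate between generalization and personalization. They follow a policy but spend a limited budget challenging it.

Second, such a strategy must be committed to for many visits, and its results may arrive too late to help with other contexts. We remove this delay by *rehearsal*: the strategies for one block of visits are evaluated during the preceding block of visits to the same context. Since rewards are stationary, the evaluation is unbiased, and it is complete before it is needed.

### 1.7. Outline of the paper

Section 2 states the results and Section 3 collects the tools. Section 4 treats finite action sets together with Lipschitz rewards. Section 5 treats countably infinite action sets, and Section 6 compares bandit and full feedback.

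## 2. Preliminaries and main results

### 2.1. Formal setup and problem formulation

The context space $\mathcal X$ is a separable metric space with its Borel $\sigma$-field. Whenever we assert that a hard process exists, we also assume that $\mathcal X$ is uncountable and Polish. All such spaces are Borel isomorphic, so examples may be built on any one of them.

A *reward mechanism* $r$ is a probability kernel from $\mathcal A\times\mathcal X$ to $[0,1]$, with mean $\bar r(a,x)$. We consider three models.

- **Finite:** $\mathcal A=\{1,\dots,K\}$ with $K\ge2$.
- **Lipschitz:** $\mathcal A=[0,1]^d$, and each $\bar r(\cdot,x)$ is $1$-Lipschitz for the sup norm.
- **Countable:** $\mathcal A=\mathbb N$.

At time $t$, a possibly randomized learning rule sees $X_t$, chooses $\hat a_t$ using its past observations, and receives a fresh reward drawn from $r(\hat a_t,X_t)$. The process $\mathbb X=(X_t)_{t\ge1}$ is arbitrary, but independent of the reward noise and of the rule's randomization. Write
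$$\Delta(a,x)=\sup_b\bar r(b,x)-\bar r(a,x),\qquad \mathrm{Reg}_T=\sum_{t\le T}\Delta(\hat a_t,X_t).$$
The supremum can be restricted to a countable set $\mathcal A_0$: the rational points in the Lipschitz model, and $\mathcal A$ otherwise.

**Definition 2.1.** The *regret* of a rule $f$ under $\mathbb X$ and the *value* of $\mathbb X$ are
$$R(f,\mathbb X)=\sup_r\ \mathbb E\Big[\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{T}\Big],\qquad V(\mathbb X)=\inf_fR(f,\mathbb X).$$

By Azuma's inequality, $R(f,\mathbb X)=0$ is equivalent to universal consistency as defined in [3].

In the finite model we also consider *full feedback*. There the mechanism is a kernel from $\mathcal X$ to $[0,1]^K$, and the whole reward vector is revealed after each action. We then write $R_{\rm full}$ and $V_{\rm full}$. Clearly $V_{\rm full}\le V$.

### 2.2. Distance to the classes $\mathcal C_1$ and $\mathcal C_2$

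Let $N_T(x)=|\{t\le T:X_t=x\}|$ and $N_t=N_t(X_t)$. A *weight* is a bounded measurable function $w:\mathcal X\times\mathbb N\to[0,\infty)$.

**Definition 2.2.** The *singular mass* of a weight $w$ under $\mathbb X$ is
$$\sigma(w)=\sup_{A_k\downarrow\emptyset}\ \lim_{k\to\infty}\mathbb E\Big[\limsup_{T\to\infty}\frac1T\sum_{t\le T}w(X_t,N_t)\mathbf 1_{A_k}(X_t)\Big],$$
where the sets $A_k$ are measurable. We write $\sigma_n$ when $w(x,j)=\mathbf 1[j\le n]$, and $\sigma_\infty$ when $w=1$.

The functional $\sigma$ is monotone, subadditive and positively homogeneous. By definition, $\mathbb X\in\mathcal C_1$ exactly when $\sigma_\infty=0$. By [3, Proposition 3.2], $\mathbb X\in\mathcal C_2$ exactly when $\sigma_n=0$ for all finite $n$.

### 2.3. Main results

The table gives the best regret that one rule can guarantee on all processes of value at most $\varepsilon$.

| Actions and rewards | Feedback | Best guarantee |
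|---|---|---|
| Finite | Bandit | $\Theta(\varepsilon^{2/3})$ |
| Lipschitz on $[0,1]^d$ | Bandit | $\Theta_d(\varepsilon^{(d+2)/(d+3)})$ |
| Countably infinite | Bandit | The value itself |
| Finite | Full | $\Theta_K(\varepsilon\sqrt{\log(e/\varepsilon)})$ |

**Theorem 2.3 (Finite action sets).** There are absolute constants $c,C>0$ such that, for every $K\ge2$:

1. There is a rule $f^*$ with $R(f^*,\mathbb X)\le C\,V(\mathbb X)^{2/3}$ for every process $\mathbb X$.
2. For every rule $f$ and every $\varepsilon\in(0,1]$, there is a process with $V(\mathbb X)\le\varepsilon$ and $R(f,\mathbb X)\ge c\,\varepsilon^{2/3}$.

The proof also shows that $V(\mathbb X)=0$ exactly on $\mathcal C_2$. It therefore recovers the finite-action theorem of [3] as the case of value zero.

**Theorem 2.4 (Lipschitz rewards).** In the Lipschitz model, both parts of Theorem 2.3 hold with exponent $(d+2)/(d+3)$ and constants depending only on $d$.

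**Theorem 2.5 (Countably infinite action sets).** In the countable model, one rule $f$ satisfies $R(f,\mathbb X)=V(\mathbb X)=\sigma_\infty$ for every process.

**Theorem 2.6 (Full feedback).** Let $\psi(v)=v\sqrt{\log(e/v)}$, with $\psi(0)=0$. There are constants $c_K,C_K>0$ such that:

1. One rule $f$ satisfies $R_{\rm full}(f,\mathbb X)\le C_K\psi(V_{\rm full}(\mathbb X))$ for every process.
2. For every rule $f$ and every $\varepsilon\in(0,1]$, some process has $V_{\rm full}(\mathbb X)\le\varepsilon$ and $R_{\rm full}(f,\mathbb X)\ge c_K\psi(\varepsilon)$.

The last result compares two learners who both know the process.

**Theorem 2.7 (The cost of partial feedback).** In the finite model, every process satisfies
$$V_{\rm full}(\mathbb X)\le V(\mathbb X)\le CK^{1/3}\,V_{\rm full}(\mathbb X)^{2/3}.$$
The exponent cannot be increased. For every integer $q\ge4$, some process has $V(\mathbb X)\ge c/q$ and $V_{\rm full}(\mathbb X)\le C_K\,q^{-3/2}\sqrt{\log q}$.

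## 3. Base ingredients

### 3.1. Generalization and singular mass

The first lemma says that generalization succeeds outside vanishing sets. The countable family of policies follows the construction in [8].

**Lemma 3.1.** There is a countable set $\Pi$ of measurable policies $\mathcal X\to\mathcal A_0$ with the following property. For every $\mathbb X$, $r$ and $\eta>0$, there are $\pi_k\in\Pi$ and $A_k\downarrow\emptyset$ such that almost surely, for all $t$ and $k$,
$$X_t\notin A_k\ \Longrightarrow\ \Delta(\pi_k(X_t),X_t)\le\eta .$$
In the finite model one may take $\eta=0$.

*Proof.* Fix a countable algebra generating the Borel sets. Let $\Pi$ consist of the policies that take finitely many values in $\mathcal A_0$ and whose level sets lie in this algebra.

Let $\pi^*(x)$ be the first action of $\mathcal A_0$ with gap at most $\eta$, and let $\nu=\sum_t2^{-t}\mathrm{Law}(X_t)$. The algebra is dense in $\nu$-measure, so there are $\pi_k\in\Pi$ with $\nu(\pi_k\ne\pi^*)\le2^{-k}$. Put $B_k=\bigcup_{l\ge k}\{\pi_l\ne\pi^*\}$. The set $\bigcap_lB_l$ is $\nu$-null, so it is almost surely never visited. Take $A_k=B_k\setminus\bigcap_lB_l$. ∎

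Conversely, no learner can generalize on the singular mass. We use the word *bandit* for a problem of the given model with a single context. The partition below adapts the one in the proof of [3, Proposition 3.2].

**Lemma 3.2.** Let $w$ be a weight such that $x\mapsto w(x,\cdot)$ takes countably many values. Suppose that for every $x$ and $H$ there is a finitely supported prior on bandits under which every algorithm has expected regret at least $\sum_{i\le j}w(x,i)$ after $j$ rounds, for all $j\le H$. Then $V(\mathbb X)\ge\sigma(w)$. The same holds under full feedback.

*Proof.* Fix $A_k\downarrow\emptyset$ and set
$$W_T(A)=\frac1T\sum_{t\le T}w(X_t,N_t)\mathbf 1_A(X_t),\qquad \alpha=\lim_k\limsup_TW_T(A_k).$$
By bounded convergence, it suffices to show that $V\ge\mathbb E\alpha$.

Starting from $T_0=0$ and $k_1=1$, choose successively deterministic $T_j>T_{j-1}$, $k_{j+1}>k_j$ and $d_j>0$, so that each of the following has probability at least $1-2^{-j}$:

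- Some $\tau_j\in(T_{j-1},T_j]$ satisfies $W_{\tau_j}(A_{k_j})\ge\alpha-1/j$.
- None of $X_1,\dots,X_{T_j}$ lies in $A_{k_{j+1}}$.
- Distinct points among $X_1,\dots,X_{T_j}$ are more than $d_j$ apart.

By Borel–Cantelli, almost surely all three hold for all large $j$.

Cut $A_{k_j}\setminus A_{k_{j+1}}$ into countably many measurable cells of diameter at most $d_j$, on each of which $w(x,\cdot)$ does not depend on $x$. Independently for each cell, draw a bandit from the corresponding prior with $H=T_j$, and use it throughout the cell. Use any fixed bandit outside $A_1$. This defines a random reward mechanism.

Fix a rule, condition on $\mathbb X$, and take $j$ large. Every point $x\in A_{k_j}$ visited by time $\tau_j$ is the only point of its cell visited by then. The rounds at other points can be simulated without knowing the bandit at $x$, so the rule acts at $x$ as a randomized single-context algorithm. Summing the hypothesis over these points gives
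$$\mathbb E[\mathrm{Reg}_{\tau_j}\mid\mathbb X]\ge\tau_jW_{\tau_j}(A_{k_j})\ge\tau_j(\alpha-1/j).$$
Since $\mathrm{Reg}_T/T\le1$, the reverse Fatou lemma gives $\mathbb E[\limsup_T\mathrm{Reg}_T/T]\ge\mathbb E\alpha$. The supremum over mechanisms is at least this average. ∎

### 3.2. Algorithms and lower bounds for one context

To treat the finite and Lipschitz models together, put
$$\rho(n)=\min\{1,(\kappa/n)^\beta\},\qquad (\kappa,\beta)=\begin{cases}(K,\ 1/2)&\text{finite model},\\ (1,\ 1/(d+2))&\text{Lipschitz model}.\end{cases}$$
In both cases the claimed exponent is $1/(1+\beta)$. The constants $C_0,C_1$ below are absolute in the finite model and depend only on $d$ in the Lipschitz model.

We first record the classical lower bound [1, 11] in the form that we need.

**Lemma 3.3.** (a) For every $n$, there is a finitely supported prior under which every algorithm has expected regret at least $j\rho(n)/36$ after $j$ rounds, for all $j\le n$.

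(b) Under full feedback, for every $g\in(0,1/4]$, there is such a prior forcing regret at least $jg/6$ for all $j\le1/(16g^2)$.

*Proof.* Take disjoint action sets $B_1,\dots,B_q$ with $q\ge2$, and $g\le1/4$. Bandit $i$ has Bernoulli rewards. Its means equal $1/2$ outside $B_i$, lie in $[1/2,1/2+g]$ inside, and attain $1/2+g$. Choose $i$ uniformly.

Let $\mathbb E_0$ refer to the bandit with all means $1/2$, and let $n_i$ count the plays in $B_i$ during $j$ rounds. Since $\mathrm{kl}(\frac12,\frac12+g)\le3g^2$, the chain rule and Pinsker's inequality give
$$\mathbb E_in_i\le\mathbb E_0n_i+j\sqrt{\tfrac32g^2\,\mathbb E_0n_i}.$$
If $j\le q/(16g^2)$, the average over $i$ is at most $j/2+j\sqrt{3/32}\le5j/6$. The expected regret is then at least $jg/6$.

In the finite model, take singletons, $q=K$ and $g=\rho(n)/4$. In the Lipschitz model, let $l=\lceil2n^{1/(d+2)}\rceil$ and take $q=l^d$ open cubes of side $1/l$, carrying pyramids of height $g=1/(2l)\ge\rho(n)/6$. In both cases $q/(16g^2)\ge n$, which proves (a).

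For (b), take two singletons and independent reward coordinates. The same computation applies with $j$ in place of $\mathbb E_0n_i$ under the square root. ∎

The next two lemmas give a version of Lattimore's upper bound [13]. We include a short proof using bonuses inversely proportional to the number of plays, a form that appears in [16].

**Lemma 3.4.** Consider a finite list of arms with means $\mu_a$ and parameters $h_a>0$. Always play an arm maximizing $(S_a+h_a)/n_a$, where $n_a$ is its number of plays and $S_a$ its total reward. An unplayed arm has index $+\infty$. Then, for every arm $i$,
$$n\mu_i-\mathbb E\sum_{t\le n}\mu_{\hat a_t}\le\sum_{a\ne i}(1+h_a)+\frac n{8h_i}.$$

*Proof.* Let $S_i(j)$ be the sum of the first $j$ samples of arm $i$, and let
$$\xi=\sup_{j\ge1}\Big(\mu_i-\frac{S_i(j)+h_i}j\Big)_+ .$$
For $z>0$, Hoeffding's lemma shows that $\exp\{8z(j\mu_i-S_i(j))-8z^2j\}$ is a supermartingale. Ville's inequality gives $\mathbb P(\xi>z)\le e^{-8zh_i}$, so $\mathbb E\xi\le1/(8h_i)$.

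When an arm $a\ne i$ is played for the last time, its index is at least $\mu_i-\xi$. Its final statistics therefore satisfy $n_a\mu_i-S_a\le1+h_a+n_a\xi$, which is also trivially true if $n_a\le1$. Sum over $a\ne i$ and use $\mathbb ES_a=\mu_a\mathbb En_a$. ∎

With $q$ arms and all $h_a=\sqrt{n/q}$, the regret is at most $\min\{n,3\sqrt{qn}\}$. Apply this to all actions in the finite model, and to a rational grid of $\lceil n^{1/(d+2)}\rceil^d$ points in the Lipschitz model. We obtain an algorithm $\mathrm{Pers}_n$ with expected regret at most $C_1n\rho(n)$ over $n$ rounds.

**Lemma 3.5.** For every action $b$, budget $m\ge1$ and horizon $n$, there is an algorithm $\mathrm{Fav}_n(b,m)$ whose expected regret on every bandit is at most
$$C_0\big(m\rho(m)+n\min\{\Delta(b),\rho(m)\}\big).$$

*Proof.* Put $B=m\rho(m)$. Since $\beta\le1/2$ and $\kappa\ge1$, we have $B\ge1$ and $1/B\le\rho(m)$.

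First run $\mathrm{Pers}_m$, stopping early if $n<m$. This costs at most $C_1B$. If rounds remain, let $b'$ be the action played in a uniformly chosen one of these $m$ rounds (compare [7]). Then $\mathbb E\Delta(b')\le C_1\rho(m)$.

Now run Lemma 3.4 on the two-element list $(b,b')$, with $h_b=n/B$ and $h_{b'}=B$. Its regret against $b$ is at most $1+B+B/8\le3B$. Its regret against $b'$ is at most $1+9n/(8B)\le B+2n\rho(m)$. Adding the gap of the comparator in each case proves the claim with $C_0=C_1+3$. ∎

We also let $\mathrm{Fav}_n(b,0)$ play $b$ in every round.

### 3.3. Learning with experts

Consider experts $s=1,2,\dots$ and gain vectors $g_j$ with entries in $[0,B]$. Hedge with rate $\gamma$ uses the distributions $P_j(s)\propto2^{-s}\exp(\gamma\sum_{i<j}g_i(s))$. The standard analysis [6, Chapter 2] gives, for every $s$ and $J$,
$$\sum_{j\le J}\big(g_j(s)-\langle P_j,g_j\rangle\big)\le\frac{s\log2}\gamma+\frac{\gamma B^2J}8.\tag{1}$$

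## 4. Finite action space and Lipschitz rewards

We compare both the value and the regret of our rule with
$$D(\mathbb X)=\sup_{n\ge1}\rho(n)\,\sigma_n .$$

**Proposition 4.1.** Every process satisfies $D(\mathbb X)\le36\,V(\mathbb X)$.

*Proof.* Apply Lemma 3.2 to $w(x,j)=\rho(n)\mathbf 1[j\le n]/36$, using Lemma 3.3(a) and the fact that regret is nondecreasing in time. ∎

### 4.1. The learning rule

A *strategy* specifies a single-context algorithm for each context $x$ and horizon $n$. Strategy $1$ is $\mathrm{Pers}_n$. Strategies $2,3,\dots$ enumerate the pairs $(\pi,m)\in\Pi\times\{0,1,\dots\}$, where $(\pi,m)$ runs $\mathrm{Fav}_n(\pi(x),m)$. Let $G_n(s,x)$ and $L_n(s,x)$ be the expected total reward and the expected regret of one run of strategy $s$. Their sum does not depend on $s$.

For $p\ge0$, the *block* $(x,p)$ consists of the visits to $x$ numbered $2^p,\dots,2^{p+1}-1$. We call $p$ its *level*. Put $p^-=\max\{p-1,0\}$ and $n_p=2^{p^-}$.

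If $x$ is the $i$-th distinct context to appear, let $u(x)=i^{1/20}$. The block $(x,p)$ is *active* if $2^p\le u(x)$. Each level has its own copy of Hedge over the strategies. For every integer $l\ge0$, all copies restart at time $2^l$ with rate $2^{-13l/20}$.

**The rule $f^*$.** When a block $(x,p)$ begins, plan its rounds as follows. Every run starts from scratch.

1. If the block is inactive, run $\mathrm{Pers}_{2^p}$ and skip the remaining steps.
2. Let $P$ be the current Hedge distribution of level $p$.
3. With probability $1/u(x)$, *rehearse*. Draw $s$ uniformly from $\{1,\dots,\lceil u(x)\rceil\}$ and run it once with horizon $2^p$. When the run ends with total reward $Y$, record
$$\hat G_{x,p}(s')=u(x)\lceil u(x)\rceil\,Y\,\mathbf 1[s'=s].$$
4. Otherwise, record $\hat G_{x,p}=0$, draw $s\sim P$, and fill the block with $2^p/n_p\le2$ runs of $s$ with horizon $n_p$.
5. In either case, at the end of the block's first round, give the gain vector $\hat G_{x,p^-}$ to the Hedge copy of level $p$.

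Step 5 is possible because the block $(x,p^-)$ is active and has finished by that time.

**Proposition 4.2.** Fix a deterministic context sequence, a reward mechanism, and a bounded sequence $(s_p)_{p\ge0}$ of strategy indices. Almost surely, $f^*$ satisfies
$$\mathrm{Reg}_T\le2\sum_{p\ge0}\ \sum_{x:\,N_T(x)\ge2^p}L_{n_p}(s_p,x)+o(T).$$

*Proof.* Give each block an independent seed containing all of its randomization and reward noise. The seeds define the regret of a complete block even if the context sequence never finishes it. Gaps are nonnegative, so we may charge each block in full when it begins. At most $T/2^p$ blocks of level $p$ begin by time $T$.

*Inactive blocks.* Level $p$ has at most $2^{20p}$ inactive blocks. Let $Z_{p,1},Z_{p,2},\dots$ be their regrets in order of starting time, padded with zeros, and put
$$\zeta_p=\sup_{J\ge1}\frac1{2^pJ}\sum_{j\le J}Z_{p,j}.$$
Rounding $J$ up to a power of two gives $\mathbb E\zeta_p\le2(20p+1)C_1\rho(2^p)$. Hence $\sum_p\zeta_p<\infty$ almost surely. The inactive blocks cost at most $\sum_p\min\{\zeta_pT,2^{21p}\}$ by time $T$, which is $o(T)$ by dominated convergence.

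*Active blocks.* Fix $p$, and list the contexts $x_1,x_2,\dots$ of its active blocks in order of starting time. Let $Z_j$ be the regret of $(x_j,p)$, let $P_j$ be its Hedge distribution, and put $g_j=\hat G_{x_j,p^-}$. Let $\mathcal F_j$ be generated by the seeds of $(x_i,p^-)$ and $(x_i,p)$ for $i\le j$.

A recorded vector depends only on the seed of its own block. Thus $P_j$ is $\mathcal F_{j-1}$-measurable, while the seeds belonging to $x_j$ are independent of $\mathcal F_{j-1}$. It follows that
$$\mathbb E[g_j(s)\mid\mathcal F_{j-1}]=G_{n_p}(s,x_j)\,\mathbf 1[s\le\lceil u(x_j)\rceil],$$
$$\mathbb E[Z_j\mid\mathcal F_{j-1}]\le\frac{2^p}{u(x_j)}+2\langle P_j,L_{n_p}(\cdot,x_j)\rangle .$$
Put $U_j=Z_j-2\big(g_j(s_p)-\langle P_j,g_j\rangle\big)$. Since $G\ge0$ and $G+L$ is constant across strategies,
$$\mathbb E[U_j\mid\mathcal F_{j-1}]\le2L_{n_p}(s_p,x_j)+\frac{2^p}{u(x_j)}+2^{p+1}\mathbf 1[s_p>\lceil u(x_j)\rceil].\tag{2}$$

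For blocks begun by time $T$, we have $0\le g_j\le2u(x_j)^3\le2T^{3/20}$, so $|U_j|\le5T^{3/20}$. By Azuma's inequality, the sum of these $U_j$ exceeds the sum of their conditional means by more than $T^{3/4}$ with probability at most $\exp(-T^{1/5}/200)$. This is summable over $T$ and $p\le\log_2T$.

Next, (1) bounds the regret of Hedge during $[2^l,2^{l+1})$, and during any initial part of that interval, by $(s_p+2)2^{13l/20}$. Hence $\sum_j(Z_j-U_j)\le O(T^{13/20})$, uniformly in $p$. Summed over the levels, both errors are $o(T)$ almost surely.

It remains to sum the last two terms of (2) over all active blocks begun by time $T$. The last term is nonzero for only finitely many active blocks. The middle term contributes at most
$$\sum_x\frac{2\min\{N_T(x),u(x)\}}{u(x)}\le2\sqrt T+2T^{39/40},$$
as one sees by separating the first $\lfloor\sqrt T\rfloor$ distinct contexts from the others. ∎

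**Theorem 4.3.** Every process satisfies $R(f^*,\mathbb X)\le C\,D(\mathbb X)^{1/(1+\beta)}$, where $C=4+6C_0/(1-2^{-\beta^2})$.

*Proof.* Take any $\varepsilon\in(0,1]$ with $\varepsilon^{1+\beta}\ge D(\mathbb X)$, and put $n^*=\kappa/\varepsilon$. The definition of $D$ gives
$$\sigma_n\le\varepsilon\,(n/n^*)^\beta\qquad(n\ge\kappa).\tag{3}$$
Fix $r$, $\eta>0$ and an integer $\bar p$ with $2^{\bar p}>n^*$. Take $\pi_k$ and $A_k$ from Lemma 3.1. Conditionally on $\mathbb X$, we apply Proposition 4.2 with the comparators below. For each part of its double sum, we bound the expected upper limit after division by $T$, and then let $k\to\infty$.

*Levels with $2^p\le n^*$.* Choose $(\pi_k,0)$, so that $L_{n_p}(s_p,x)\le2^p(\eta+\mathbf 1_{A_k}(x))$. For each $x$, the lengths of its started blocks at these levels sum to at most $2\min\{N_T(x),\lfloor n^*\rfloor\}$. Together these levels contribute at most $2\eta+2\sigma_{\lfloor n^*\rfloor}\le2\eta+2\varepsilon$.

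*Levels with $n^*<2^p\le2^{\bar p}$.* Put $y=2^p/n^*$, and choose $(\pi_k,m)$ with $m=\lceil\kappa y^{1+\beta}\rceil$. Lemma 3.5 gives
$$L_{n_p}(s_p,x)\le C_0\big(m\rho(m)+2^p\eta+2^p\rho(m)\mathbf 1_{A_k}(x)\big).$$
Each context in the sum accounts for $2^p$ rounds with $N_t\le2^p$. The level therefore contributes at most
$$C_0\big(m\rho(m)2^{-p}+\eta+\rho(m)\sigma_{2^p}\big)\le C_0\big(3\varepsilon y^{-\beta^2}+\eta\big).$$
Here we used $m\le2\kappa y^{1+\beta}$, $\rho(m)\le y^{-\beta-\beta^2}$ and (3). The values of $y$ exceed $1$ and double from one level to the next. These levels thus contribute at most $3C_0\varepsilon/(1-2^{-\beta^2})+C_0\bar p\eta$ in total.

*Levels $p>\bar p$.* Choose strategy $1$. These levels contribute at most $C_1\sum_{p>\bar p}\rho(n_p)$.

Add the three bounds and multiply by two. Letting $\eta\to0$ and then $\bar p\to\infty$ gives $R(f^*,\mathbb X)\le C\varepsilon$. Finally, take the infimum over admissible $\varepsilon$. ∎

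Together with Proposition 4.1, this proves the first parts of Theorems 2.3 and 2.4. It also shows that $V=0$ exactly when $D=0$, that is, exactly on $\mathcal C_2$.

### 4.2. Optimality of the exponent

Let $\mathcal X=\prod_{j\ge1}\{1,\dots,2^{j+3}\}$, with the uniform product measure $\lambda$. Fix $\delta\in(0,1/4]$, an integer $M\ge1$, and $\theta\in\mathcal X$.

Draw independent *customers* $Z_1,Z_2,\dots\in\mathcal X$. The coordinates of $Z_i$ are independent, and all but the $i$-th are uniform. The coordinate $Z_i(i)$ equals $\theta(i)$ with probability $\delta$, in which case the customer is *marked*. Otherwise it is uniform on the remaining values. The process $\mathbb X^\theta$ presents each customer $M$ times in a row.

A *$\delta$-mixture* of bandits $Q_0,\dots,Q_k$ is a prior with mass at least $1/2$ on $Q_0$ and at least $\delta/k$ on each of the others.

**Lemma 4.4.** (a) For every $\theta$, we have $V(\mathbb X^\theta)\le C_1\delta\rho(M)$.

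(b) Suppose that every algorithm has expected regret at least $b$ over $M$ rounds under every $\delta$-mixture of $Q_0,\dots,Q_k$. Then for every rule $f$ there is a $\theta$ with $R(f,\mathbb X^\theta)\ge b/(2M)$. This also holds under full feedback.

*Proof.* (a) A rule that knows $\theta$ can recognize the marked customers. Given the marks, the unmarked customers are independent, with densities at most $2$ relative to $\lambda$. By the strong law, their upper frequency in any fixed set $A$ is at most $2\lambda(A)$ almost surely. Their subsequence therefore has $\sigma_\infty=0$, and running $f^*$ on it costs $o(T)$.

Run $\mathrm{Pers}_M$ separately on each marked customer. By the strong law again, this costs at most $C_1\delta\rho(M)$ per round in the limit.

(b) Draw $\theta\sim\lambda$ and independent uniform labels $\iota_j\in\{1,\dots,k\}$. At a context $x$, use $Q_{\iota_j}$ if $j$ is the first index with $x(j)=\theta(j)$. Use $Q_0$ if there is no such index.

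Fix $i$, and let $\mathcal G$ be generated by $Z_1,\dots,Z_i$ and $(\theta(j),\iota_j)_{j\ne i}$. By symmetry, given $\mathcal G$, the value $\theta(i)$ equals $Z_i(i)$ with probability $\delta$ and is otherwise uniform on the remaining values. The label $\iota_i$ stays uniform and independent. Define
$$E=\{Z_i(j)\ne\theta(j)\ \forall j\ne i\}\cap\{Z_i(i)\ne Z_l(i)\ \forall l<i\},\qquad F=\{\theta(i)\ne Z_l(i)\ \forall l<i\}.$$
Then $E\in\mathcal G$ and $\mathbb P(E)\ge1-\frac18-\frac1{32}$. On $E$ we have $\mathbb P(F^c\mid\mathcal G)\le(i-1)/(2^{i+3}-1)\le1/31$. Hence $\mathbb P(E\cap F)\ge3/4$.

On $F$, the bandits of the earlier customers are determined by $\mathcal G$. Given $\mathcal G$ and $F$, the earlier interaction is therefore independent of $(\theta(i),\iota_i)$. On $E$, being marked implies $F$, so the conditional probability that customer $i$ is marked lies in $[\delta,2\delta]$. On $E\cap F$ the rule thus faces a $\delta$-mixture.

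Its expected regret on each customer is consequently at least $3b/4$. The reverse Fatou lemma gives $\mathbb E[\limsup_T\mathrm{Reg}_T/T]\ge3b/(4M)$, and some realization of $(\theta,\iota)$ proves the claim. ∎

**Lemma 4.5.** Let $1\le k\le K-1$ in the finite model, and $k=1$ in the Lipschitz model. Let $\delta=1/q$ and $M=kq$ for an integer $q\ge4$. There are bandits $Q_0,\dots,Q_k$ for which every $\delta$-mixture forces expected regret at least $k/8$ over $M$ rounds.

*Proof.* All rewards are deterministic. In the finite model, $Q_0$ pays $1/2$ for action $K$ and $0$ for the others. The bandit $Q_i$ differs only by paying $1$ on $B_i=\{i\}$. In the Lipschitz model, $Q_0$ pays $(\frac14-a_1)_+$, the bandit $Q_1$ adds $(a_1-\frac12)_+$, and $B_1=\{a:a_1>\frac12\}$.

In both cases $Q_i$ agrees with $Q_0$ outside $B_i$. Actions in $B_i$ have gap at least $1/4$ under $Q_0$, and actions outside $B_i$ have gap at least $1/4$ under $Q_i$.

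Let $v_i$ be the probability that the algorithm ever plays in $B_i$. It is the same under $Q_0$ and $Q_i$. Since $\delta M=k$, the expected regret is at least
$$\frac14\sum_{i=1}^k\Big(\frac{v_i}2+\frac{\delta M}k(1-v_i)\Big)\ge\frac k8.\qquad∎$$

*Proof of the second parts of Theorems 2.3 and 2.4.* Take $k=K-1$ in the finite model and $k=1$ in the Lipschitz model, so that $k\ge\kappa/2$. For every rule $f$, Lemmas 4.4 and 4.5 give a process with
$$R(f,\mathbb X^\theta)\ge\frac1{16q},\qquad V(\mathbb X^\theta)\le\frac{2C_1}{q^{1+\beta}}.$$
Choose $q=\max\{4,\lceil(2C_1/\varepsilon)^{1/(1+\beta)}\rceil\}$. ∎

## 5. Countably infinite action space

With infinitely many unrelated actions, personalization can be made useless over any finite horizon. Knowing which contexts are exceptional then has no value.

*Proof of Theorem 2.5.* Fix $\eta\in(0,1)$ and $H$. Let one uniformly chosen action among the first $\lceil H/\eta\rceil$ pay $1$, and let all others pay $0$. Any algorithm finds this action within $H$ rounds with probability at most $\eta$. Lemma 3.2 with $w=1-\eta$ gives $V\ge(1-\eta)\sigma_\infty$.

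For the upper bound, use the rule EXPINF of [3, Corollary 3.5]. Given countably many experts, its average regret against each of them has nonpositive upper limit almost surely. Run it on $\Pi$. By Azuma's inequality and Lemma 3.1, almost surely, for every $k$,
$$\limsup_T\frac{\mathrm{Reg}_T}T\le\eta+\limsup_T\frac1T\sum_{t\le T}\mathbf 1_{A_k}(X_t).$$
Its regret is therefore at most $\eta+\sigma_\infty$. Let $\eta\to0$ in both bounds. ∎

## 6. Comparison with full feedback

### 6.1. Unknown processes

**Proposition 6.1.** There is a full-feedback rule $f$ such that, for every process and every integer $\ell\ge1$,
$$R_{\rm full}(f,\mathbb X)\le2Ke^{-2\ell}+\sup_r\sigma(w_{r,\ell}),$$
where $w_{r,\ell}(x,n)=\max_a\Delta(a,x)\,\mathbf 1\big[\Delta(a,x)\le6\sqrt{\ell/n}\big]$.

*Proof.* Define an expert for each pair $(\pi,\ell)$. Let $j=N_t-1$ be the number of earlier observations at $X_t$. The expert plays $\pi(X_t)$ if $j=0$, or if the empirical mean of that action at $X_t$ is within $2\sqrt{\ell/j}$ of the largest. Otherwise it plays an empirically best action.

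The rule runs Hedge on these experts, restarting at each time $2^l$ with rate $2^{-l/2}$. By (1) and Azuma's inequality, its regret is almost surely at most that of any fixed expert plus $o(T)$.

Condition on $\mathbb X$. For $j\ge1$, let $e_t$ be the largest error among the $K$ empirical means at $X_t$. The expert's gap is at most $2\sqrt{\ell/j}+2e_t$. Call $t$ *bad* if $j\ge1$ and $e_t>\sqrt{\ell/j}$. By Hoeffding's inequality, this has probability at most $2Ke^{-2\ell}$.

The number of bad rounds $t\le T$ with $N_t\le\sqrt t$ is a sum over contexts of independent variables. Their squared ranges sum to at most $T^{3/2}$. Hoeffding's inequality and Borel–Cantelli bound this number by $2Ke^{-2\ell}T+o(T)$ almost surely. Along the rounds with $N_t>\sqrt t$, the same tools give $e_t\to0$, so the expert's gap tends to zero.

On a round that is not bad, the expert plays $\pi(X_t)$ whenever that action is optimal. In any case its gap is at most $6\sqrt{\ell/N_t}$, and hence at most $w_{r,\ell}(X_t,N_t)$. Take $\pi=\pi_k$ from Lemma 3.1 with $\eta=0$, and let $k\to\infty$. ∎

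*Proof of Theorem 2.6.* For the upper bound, fix $r$ and $\ell$. Let $g_a(x)$ be $\Delta(a,x)/(24\sqrt\ell)$ rounded down to a power of two, with $g_a(x)=0$ when the gap is zero. Put
$$w_a(x,n)=\tfrac16\,g_a(x)\,\mathbf 1[16\,n\,g_a(x)^2\le1].$$
Lemmas 3.2 and 3.3(b) give $\sigma(w_a)\le V_{\rm full}$. Also $w_{r,\ell}\le288\sqrt\ell\sum_aw_a$. Proposition 6.1 therefore yields
$$R_{\rm full}(f,\mathbb X)\le2Ke^{-2\ell}+288K\sqrt\ell\,V_{\rm full}(\mathbb X).$$
Take $\ell=\lceil\log(e/V_{\rm full})\rceil$, or let $\ell\to\infty$ if $V_{\rm full}=0$.

For the lower bound, let action $1$ pay $1/2$. Let action $2$ be Bernoulli with mean $1/4$ under $Q_0$ and $3/4$ under $Q_1$. All other actions pay $0$. Put $\delta=3^{-M}/2$.

Every reward history $h$ of fewer than $M$ rounds satisfies $\delta Q_1(h)\le Q_0(h)/2$, and every action has gap at least $1/4$ under one of the two bandits. Under a $\delta$-mixture, each round therefore costs at least
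$$\tfrac14\sum_h\min\{Q_0(h)/2,\ \delta Q_1(h)\}=\delta/4.$$
Lemma 4.4, with $C_1=3$, gives a process with $R_{\rm full}\ge\delta/8$ and $V_{\rm full}\le v_M:=3\delta\sqrt{K/M}$.

Choose the least $M\ge1$ with $v_M\le\varepsilon$. Since $v_1\ge1/2$ and $v_{M+1}\ge v_M/5$, we have $v_M\ge\varepsilon/5$ and $\log(e/\varepsilon)\le3M$. Hence $\delta/8=v_M\sqrt{M/K}/24\ge c_K\psi(\varepsilon)$. ∎

### 6.2. Known processes

In Section 4.2, knowing the process revealed the exceptional customers. We now construct a process that hides them even from an informed learner.

*Proof of Theorem 2.7.* Lemmas 3.2 and 3.3(b), with $g=1/(4\sqrt n)$, give $\sigma_n\le24\sqrt n\,V_{\rm full}$. Thus $D\le24\sqrt K\,V_{\rm full}$, and Theorem 4.3 proves the general inequality.

*The process.* Put $\delta=1/q$, $m_j=8^j$ and $\eta_j=\delta2^{-j}$ for $j\ge1$. Let $\mathcal X=\{0,1\}^{\mathbb N}$, with its coordinates split into finite groups $I_1,I_2,\dots$ whose sizes are chosen in Step 2. Let $\lambda$ be the product measure under which coordinates in $I_j$ have mean $\eta_j$.

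Each customer is presented $q$ times in a row. Customers arrive in *stages* $l=0,1,\dots$, with $2^l$ customers in stage $l$. The stages are grouped into consecutive *phases*, with $m_j$ stages in phase $j$.

Each stage of phase $j$ independently draws a vector $\omega\in\{0,1\}^{I_j}$ of independent bits of mean $1/m_j$. Given $\omega$, its customers are independent and have independent coordinates. Outside $I_j$, the coordinates are distributed as under $\lambda$. A coordinate $i\in I_j$ has mean $\delta$ if $\omega_i=1$, and mean $\eta_j'$ otherwise, where $\eta_j'\in[0,\eta_j]$ solves
$$\delta/m_j+(1-1/m_j)\,\eta_j'=\eta_j .$$
Each customer thus has marginal law $\lambda$.

*Step 1: the full-feedback value is small.* Fix a set $A$ with $\lambda(A)\le\delta$. For a customer $Z$ in a stage of phase $j$, let $\varphi(\omega)=\mathbb P(Z\in A\mid\omega)$. Reveal the bits of $\omega$ one at a time, and consider the Doob martingale of $\varphi$. It starts at $\lambda(A)$. Its increments are at most $\delta$ in absolute value, because changing one bit changes the law of $Z$ by at most $\delta$ in total variation.

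The correlation $\chi$ between $\omega_i$ and $Z(i)$ satisfies
$$\chi^2=\frac{(\delta-\eta_j)^2/m_j^2}{m_j^{-1}(1-m_j^{-1})\,\eta_j(1-\eta_j)}\le\frac{4\delta^2}{m_j\eta_j}.$$
Conditional expectation given $\omega$ maps a product of $s$ distinct standardized bits $Z(i)$, $i\in I_j$, to $\chi^s$ times the corresponding product of standardized bits $\omega_i$. These products form orthonormal bases, so the map multiplies variances by at most $\chi^2$. This is the tensorization of maximal correlation [17].

Given the bits revealed so far, $\varphi$ is the image under this map of a $[0,1]$-valued function of the customer's coordinates at the unrevealed indices. Its conditional variance is therefore at most $\chi^2/4\le\delta^2/(m_j\eta_j)$. By the martingale maximal inequality, from any step the martingale later rises by $\delta$ or more with conditional probability at most $1/(m_j\eta_j)$.

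To finish above $4\delta$, the martingale must first rise by $\delta$. When this first happens it is at most $3\delta$, so it must then rise by $\delta$ again. Hence
$$\mathbb P(\varphi>4\delta)\le(m_j\eta_j)^{-2}.$$
The sum over all stages is $\sum_jm_j^{-1}\eta_j^{-2}<\infty$. By Borel–Cantelli and Hoeffding's inequality, almost surely every sufficiently late stage has at most a fraction $5\delta$ of its customers in $A$.

Stage sizes double, so at most $(10\delta+o(1))T/q$ customers in $A$ arrive by time $T$. Each has total $w_{r,\ell}$-weight at most $\sum_{n\le q}6\sqrt{\ell/n}\le12\sqrt{\ell q}$. Any sequence $A_k\downarrow\emptyset$ eventually has $\lambda(A_k)\le\delta$, so
$$\sigma(w_{r,\ell})\le120\,\delta\sqrt{\ell/q}.$$
Proposition 6.1 with $\ell=\lceil\log q\rceil$ gives $V_{\rm full}\le C_Kq^{-3/2}\sqrt{\log q}$.

*Step 2: the bandit value is large.* For $i\in I_j$, its *column* consists of the bits $\omega_i$ of the stages in phase $j$, together with the $i$-th coordinates of all customers up to the end of that phase. These columns are i.i.d. and independent of the coordinates outside $I_j$. Their common law has finite support and does not depend on the group sizes. Choose $|I_j|$ so large that their empirical distribution is within $1/j$ of this law in expected total variation.

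Take $Q_0,Q_1$ from Lemma 4.5 with $k=1$, and draw independent uniform indices $i_j\in I_j$. Use $Q_1$ at $x$ if $x(i_j)=1$ for some $j$, and use $Q_0$ otherwise.

Fix any rule. Let $Y_j$ be its average regret $\mathrm{Reg}_T/T$ at the end of the first stage of phase $j$ with $\omega_{i_j}=1$. Set $Y_j=0$ if there is no such stage.

The variable $Y_j\in[0,1]$ depends on $i_j$ only through its column. Given all the columns, that column is a draw from their empirical distribution. Replace it by an independent draw from the common law when defining the rewards and $Y_j$, leaving the displayed contexts unchanged. This changes $\mathbb EY_j$ by at most $1/j$.

In the modified experiment, the required stage exists with probability $1-(1-1/m_j)^{m_j}\ge1/2$. Condition on the stage bits of the replacement column, and suppose that this stage is $l$. Each of its customers has a replacement bit of mean $\delta$, independent of the contexts, of the other hidden indices, and of the earlier interaction.

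With probability at least $1-\sum_{j'}\eta_{j'}\ge3/4$, the customer has $Z(i_{j'})=0$ for all $j'\ne j$. The rule then faces a $\delta$-mixture and loses at least $1/8$ in expectation. Stage $l$ has $2^l$ customers and ends before time $2^{l+1}q$. Returning to the original experiment,
$$\mathbb EY_j\ge\frac12\cdot\frac34\cdot\frac18\cdot\frac1{2q}-\frac1j.$$
Since $\limsup_T\mathrm{Reg}_T/T\ge\limsup_jY_j$, the reverse Fatou lemma gives $R(f,\mathbb X)\ge3/(128q)$. The process does not depend on the rule, so $V(\mathbb X)\ge3/(128q)$. ∎
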